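# The Cost of Half-Duplex Radios in Multi-hop Sensor Networks with Hard Deadlines and Unreliable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor networks for real-time applications must move packets over several unreliable hops before a deadline. A half-duplex network can imitate a full-duplex one by letting neighboring links take turns, but this multiplies delays and may cause every packet to expire. We ask how much timely-throughput half-duplex radios lose when the deadline cannot be extended.

We consider routing trees with a common deadline and at most $\Delta$ children per sensor. We prove that if timely-throughputs $q_f$ are feasible with full-duplex radios, then $cq_f/(\Delta\log^{14}(2/q_f))$ are feasible with half-duplex radios, where $c>0$ is an absolute constant. The factor $\Delta$ is necessary. When all requirements are at least a fixed $\delta>0$, we also give an admission test and a polynomial-time half-duplex policy that are optimal up to factors depending only on $\delta$. Finally, we show that the Closest Sensor First policy is not feasibility-optimal on paths, contrary to an earlier claim.

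## I. Introduction

In real-time surveillance, a measurement is useful only if it reaches the sink on time. Hou [1] has modeled such applications by a routing tree with unreliable links, in which each flow needs a given fraction of its packets delivered before a common deadline. That work studies full-duplex and half-duplex systems separately. A designer choosing between the two radios also needs to know how their feasible requirements compare.

The comparison is difficult for two reasons. First, time-sharing among links is not available, since a flow whose deadline is close to its mean transit time can hardly afford to wait. Second, random retransmissions destroy any planned spacing between packets. Two packets may conflict many times along a route, and a small loss at each hop can compound.

In this paper, we show that the loss does not grow with the network. If each sensor has at most $\Delta$ children, every flow can simultaneously keep a fraction $\Omega(1/(\Delta\log^{14}(2/q_f)))$ of its full-duplex timely-throughput $q_f$. This holds for every depth, deadline, number of flows and choice of link reliabilities. For requirements bounded below by a fixed $\delta>0$, the worst-case cost of half-duplex radios is thus $\Theta(\Delta)$.

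For such requirements, we also characterize half-duplex feasibility up to factors that depend only on $\delta$. Besides the condition that each flow be feasible alone, two quantities matter. One is the load on each receiver. The other sums the variances of link service times, weighted by squared loads. It follows that, in this regime, transmitting while receiving is worth only a constant factor on any tree. The factor $\Delta$ comes from hearing several children at once.

Our policies are centralized, and our constants are far too large for direct use.

The rest of the paper proceeds as follows. Section II reviews earlier work, and Section III describes the model. Section IV derives a necessary condition for feasibility. Sections V and VI construct policies for heavily and lightly loaded links. Section VII combines them to compare the two radios, and Section VIII gives the admission test. Section IX presents the counterexample for Closest Sensor First. Section X concludes.

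## II. Related Work

Hou, Borkar, and Kumar [2] have characterized feasible timely-throughputs in one-hop networks. Hou [1] has extended the model to trees and proposed an optimal full-duplex policy. For half-duplex systems, that paper proposes Closest Sensor First and claims optimality on paths with a single source. It gives no guarantee for general half-duplex trees. Tassiulas and Ephremides [3] have obtained a delay-optimal policy for tandem radio networks with reliable links.

Singh and Kumar [4] have solved the multi-hop problem with unreliable links when resource constraints need only hold on average. Singh, Kumar, and Modiano [5] have added interference and obtained optimality as the bandwidth and traffic grow. Tsanikidis and Ghaderi [6] have obtained near-optimal policies for finite capacities, provided that each link's expected capacity is at least logarithmic in the route length. Jones and Modiano [7] have given hard delay guarantees under interference for links with deterministic capacities. These works allow more general routes than we do. However, we know of no earlier guarantee independent of route length for lossy half-duplex trees with unit capacities and an exact deadline.

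We borrow several ideas. Glynn and Whitt [8] have studied the square-root delay of a batch crossing many queues in series. This effect underlies Theorem 1 and Lemma 3. Leighton, Maggs, and Rao [9] have used random initial delays to spread packets over time. Our variance condition has the form of the tree condition for Carleson measures of Arcozzi, Rochberg, and Sawyer [10], and inequality (5) below is an estimate of John–Nirenberg type.

## III. System Model

We use the model of [1]. A set $N$ of sensors forms a routing tree with sink $r$. Sensor $n\ne r$ has parent $h(n)$, and *link $n$* goes from $n$ to $h(n)$. Time is divided into intervals of $T$ slots, and slot $t$ is the period $(t-1,t]$. In each interval, each flow $f\in F$ generates one packet at sensor $n(f)\neq r$. The packet can first be sent in slot $\tau_f$, and it expires at time $T$.

Each slot is *good* for link $n$ with probability $p_n>0$, independently over links and slots. An attempt succeeds exactly in a good slot. We define these variables for all integer slots.

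In a *full-duplex system*, each link may attempt one packet per slot. In a *half-duplex system*, in addition, links that share a sensor may not attempt in the same slot. Policies may observe past outcomes, randomize, idle, and drop packets.

**Definition 1.** A vector $q=(q_f)$ is *feasible* if some policy almost surely delivers a long-run fraction at least $q_f$ of the packets of each flow $f$.

Equivalently, some policy for a single interval delivers each $f$ with probability at least $q_f$. Indeed, the vectors of delivery probabilities form a compact convex set, and the strong law for bounded martingale differences applies. We omit flows with $q_f=0$ and write $q(S)=\sum_{f\in S}q_f$. The symbol $\log$ denotes the base-2 logarithm.

The number of attempts needed to cross link $n$ is geometric, with mean $\mu_n=1/p_n$ and variance $\rho_n=\mu_n^2-\mu_n$. Note that $\sqrt{\rho_n}\le\mu_n\le1+\sqrt{\rho_n}$. Let $P(v)$ be the set of links from $v$ to the sink, and let $P(f)=P(n(f))$. Put
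$$M_v=\sum_{n\in P(v)}\mu_n,\qquad V_v=\sum_{n\in P(v)}\rho_n .$$

**Definition 2.** The *slack* of sensor $v$ at time $t$, or in slot $t$, is $T-t-M_v$. A packet has the slack of the sensor holding it.

A packet *travels alone* if it crosses each link in the first good slot available to it. Let $A_f$ be the time at which the packet of $f$ then reaches the sink. No policy delivers it earlier. Put $\pi_f(y)=\Pr(A_f\le T-y)$ and $\pi_f=\pi_f(0)$. Feasibility requires $q_f\le\pi_f$.

**Definition 3.** The *scale* $b_f$ is the least $b\in\{1,2,4,\dots\}$ such that $\pi_f(b)\le\pi_f/2$.

Given $\delta\in(0,1]$, let $K$ be the least power of two that is at least $K_0\log(2/\delta)$. Here $K_0$ is a sufficiently large absolute constant, chosen after all others. In particular, each expression $CK^Ce^{-cK}$ with absolute constants that occurs below is at most $\delta$.

### A. Packets Traveling Alone

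**Lemma 1.** Let $B\ge1$ and $x>0$.

(a) Let $W_1,W_2,\dots$ be independent service times of links whose total variance is at most $B^2$. Then
$$\Pr\Big(\max_j\Big|\sum_{i\le j}(W_i-\mu_i)\Big|\ge xB\Big)\le3e^{-x/4}.$$

(b) Under any policy, the packet of $f$ is ever at a sensor $u$ with slack at least $Kb_f+2\sqrt{V_u}$ with probability at most $2^{1-K}$.

(c) Fix $y\ge0$. Under any policy, the probability that this packet is ever at a sensor $u$ with $\sqrt{V_u}\le B$ and slack at most $y-xB$, and from there reaches the sink by time $T-y$, is at most $3e^{-x/4}$.

(d) If $\pi_f\ge\delta$, then $\sqrt{V_{n(f)}}\le2b_f/\delta^2$.

*Proof.* (a) Put $\nu=\mu_i-1\le B$. Then $\mathbb Ee^{\theta(W_i-1)}=1/(1-\nu(e^\theta-1))$. For $|\theta|\le1/(4B)$, this gives
$$\ln\mathbb Ee^{\theta(W_i-\mu_i)}\le\nu\theta^2+2\nu^2\theta^2\le2\rho_i\theta^2.$$
Apply Doob's inequality with $\theta=\pm1/(4B)$.

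(b) From the first such moment, let the packet travel alone. By Chebyshev's inequality, it arrives by $T-Kb_f$ with probability at least $3/4$. On the other hand, a sum of independent geometric variables has a log-concave distribution function, so $\pi_f(Kb_f)\le2^{-K}$.

(c) Apply (a) from the first such moment.

(d) Write $V=V_{n(f)}$. The squared modulus of the characteristic function of $A_f$ is
$$\prod_{n\in P(f)}\frac1{1+2\rho_n(1-\cos s)}\le\frac1{1+2V(1-\cos s)}.$$
By Parseval's identity, $\sum_t\Pr(A_f=t)^2\le(1+4V)^{-1/2}$. Since $\Pr(T-b_f<A_f\le T)\ge\delta/2$, the Cauchy–Schwarz inequality gives $\delta^2/4\le b_f(1+4V)^{-1/2}$. ∎

**Lemma 2.** Let $q$ be feasible for a full-duplex system. For a nonempty set $S$ of flows, put $\alpha=\Pr(\min_{f\in S}A_f\le T)$. Then $\alpha\ge q(S)/(1+q(S))$. If all flows in $S$ have scale $b\ge2$, then
$$\Pr\big(\min_{f\in S}A_f\le T-b/2\big)\ge\alpha/2.$$

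*Proof.* Different delivered packets use disjoint sets of good link–slot pairs. The van den Berg–Kesten inequality [11] states that an increasing event of probability $\alpha$, depending on finitely many independent bits, has $k$ disjoint witnesses with probability at most $\alpha^k$. Hence $q(S)\le\sum_{k\ge1}\alpha^k$, which proves the first claim.

The earliest packet at a sensor needs an independent geometric time to reach the parent. By induction on the tree, the law of $\min_SA_f$ is therefore unchanged if we take $A_f=\tau_f-1+\sum_{n\in P(f)}W_n$, with one independent $W_n$ per link.

Let $I_f$ be the event that $f$ attains the minimum, with ties broken in a fixed order. This event is decreasing in each $W_n$ with $n\in P(f)$. Efron's theorem [12] states that, for independent log-concave variables, the conditional expectation of an increasing function given their sum increases with the sum. Thus $\Pr(I_f\mid A_f=t)$ is nonincreasing in $t$. As $\pi_f(b/2)>\pi_f/2$, we obtain
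$$\Pr(I_f,\ A_f\le T-b/2)\ge\tfrac12\Pr(I_f,\ A_f\le T).$$
Sum over $f\in S$. ∎

## IV. A Necessary Condition for Feasibility

A *trunk* is a set $U$ of links such that $P(n)\subseteq U$ for all $n\in U$. Given a trunk and weights $x_f\ge0$ on a set of flows, define
$$m_n=\sum_{f:\,n\in P(f)}x_f,\qquad E_n=\sum_{k\in U:\,n\in P(k)}\rho_km_k^2 .$$
We call $m_n$ the *load* of link $n$, and we ignore links of load zero.

Link $n$ has *stage* $j$ if $2^j\le m_n<2^{j+1}$. Loads add at each sensor, so a link has at most one child link of its own stage. The links of each stage therefore form disjoint paths, which we call *stage paths*.

Suppose that $E_n\le\lambda m_n$ throughout $U$. Applying this to the last link of a stage path $Q\subseteq U$ gives
$$\sum_{k\in Q}\rho_km_k\le2\lambda. \tag{1}$$
A path of stage $j$ thus has variance at most $2\lambda/2^j$. Summing over stages, we get
$$m_vV_v\le8\lambda\qquad(v\in U). \tag{2}$$

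**Theorem 1.** Let $q$ be feasible for a full-duplex system, and let $b\ge1$ be real. Consider a set of flows with $q_f\ge\delta$ and $b_f\le b$, weighted by $q_f$. Call a sensor $v$, and its outgoing link, *near* if $V_v\le K^2b^2$. Let $U$ be the set of near links. Then:

1. $\mu_nm_n\le6K^2b$ for every child $n$ of a near sensor $v$. If $q$ is feasible with each sensor hearing at most one child per slot, then $\sum_{h(n)=v}\mu_nm_n\le6K^2b$.
2. $E_n\le K^6b^2m_n$ for every near link $n$.
3. Every link $v$ with $m_v\ge K^8$ has $\sqrt{V_v}\le3b/K$.

*Proof.* Fix a policy that achieves $q$, and put $B=K^2b$. Call a packet *typical* if it is delivered and has slack in $[-B,B]$ whenever it reaches, or is generated at, a near sensor. By Lemma 1(b) and (c), the packet of $f$ is typical with probability at least $q_f-\delta/4$.

Typical packets enter a near sensor $v$ within a fixed set of at most $3B$ slots. In those slots, link $n$ makes at least $m_n/2$ expected successes, and hence at least $\mu_nm_n/2$ expected attempts. This proves Claim 1.

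For Claim 2, choose a near link $n$ that maximizes $E_n/m_n$. Put $\Gamma=K^3b$ and $\lambda=\Gamma^2/16$. For a near link $k$ with $n\in P(k)$, let $d(k)$ be the sum of $\rho_lm_l$ over the links from $k$ to $n$, inclusive. Let $R$ consist of those $k$ with $d(k)-\rho_km_k<\lambda$. By Claim 1, $\rho_km_k\le Kb\cdot6B\le\lambda$. Hence
$$\sum_{k\in R}\rho_km_k^2=\sum_fq_f\sum_{k\in R\cap P(f)}\rho_km_k\le2\lambda m_n. \tag{3}$$

Call $f$ *far* if its path contains a link $k_f\in R$ with $d(k_f)\ge\lambda$. We will show that far flows have total weight at most $m_n/2$. All flows that enter $R$ from another near link are far, so the choice of $n$ then gives $E_n\le2\lambda m_n+E_n/2$. This implies Claim 2.

*Step 1: Blocks.* Consider each stage path of $R$ whose stage satisfies $2^j\ge K$, and put $g=\Gamma/2^j$. Starting from the end closest to the sink, cut the path into *blocks*, closing a block as soon as its variance reaches $g^2$. Discard the remainder. Claim 1 gives $\sqrt{\rho_k}\le6B/2^j\le g$, so each block has variance at most $2g^2$. Each block contributes at least $\Gamma^2$ to (3). There are thus at most $m_n/8$ blocks.

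Let $f$ be far. Links of load below $K$ contribute at most $K^3b^2\le\lambda/4$ to $d(k_f)$. The other links that lie outside the blocks fully traversed by $f$ contribute at most
$$\sum_{2^j\ge K}2^{j+1}(\Gamma/2^j)^2=4\Gamma^2/K\le\lambda/4.$$
A block contributes at most $4\Gamma g$. The blocks fully traversed by $f$ therefore satisfy
$$\sum g\ge\Gamma/128,\qquad\max g\le\Gamma/K. \tag{4}$$

*Step 2: A cut in time.* We assign times $t_v$ to sensors, working outward from $t_r=T$. Let $L_k(t)$ be one less than the last good slot of link $k$ that is at most $t$. Ordinarily, we set $t_k=L_k(t_{h(k)})$.

We make one exception in each block. Number its links $1,\dots,H$ outward from the sink, and let $t$ be the time assigned to the receiver of link 1. Define $y_0=z_0=t$ and
$$y_i=L_i(y_{i-1}),\qquad z_i=L_i(\min\{z_{i-1},y_i\}).$$
The sender of link $H$ gets the time $z_H$ instead of $y_H$.

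A packet is *behind* at $v$ if it has not reached $v$ by time $t_v$. A delivered packet is not behind at the sink. If it is behind somewhere, the last such sensor is the outer end of a block, since being behind is preserved across every ordinary link.

Each block can play this role for at most one packet. Indeed, suppose that two packets traverse the block by time $t$. By induction on $i$, the later of their two crossings of link $i$ occurs by slot $y_i+1$, and the earlier one by slot $z_i+1$. So one of them reached the outer end by time $z_H$. Consequently, at most $m_n/8$ delivered packets are behind anywhere.

*Step 3: Far packets are usually behind.* Write $W_k=t_{h(k)}-L_k(t_{h(k)})$. Within a block, also write $W_i'=\min\{z_{i-1},y_i\}-z_i$. Each evaluation of $L$ examines slots that have not been examined before. Thus all these variables are independent geometric service times.

The *gain* $y_H-z_H$ of a block is at least $\max\{1,\sum_i(W_i'-W_i)\}$. This maximum is at least $g$ with probability at least an absolute constant $c_1>0$. The assertion is trivial if $g\le1$. Otherwise, the sum is symmetric, has variance at least $2g^2$, and has fourth moment $O(g^4)$ by Lemma 1(a), so the Paley–Zygmund inequality applies.

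By (4) and Hoeffding's inequality, the gains along the path of a far flow total at least $c_1\Gamma/256>2B$, except with probability $e^{-c_1^2K/256}$. The slack of sensor $k_f$ at time $t_{k_f}$ equals this total plus $\sum_{k\in P(k_f)}(W_k-\mu_k)$. By Lemma 1(a), it exceeds $B$ with probability at least $1-\delta/4$. In that case, a typical packet of $f$ is behind at $k_f$.

Each far flow is therefore delivered and behind somewhere with probability at least $q_f/2$. By Step 2, far flows have total weight at most $m_n/4$. This proves Claim 2.

For Claim 3, suppose that $v$ is not near. Apply Claim 2 with $\sqrt{V_v}/K$ in place of $b$. Then (2) gives $m_v\le8K^4<K^8$. So a link with $m_v\ge K^8$ is near, and (2) gives $V_v\le8b^2/K^2$. ∎

## V. A Scheduling Policy for Heavily Loaded Links

We now show that conditions of the same form suffice for half-duplex scheduling. We first move one batch of packets along a path.

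**Lemma 3.** Consider $s$ packets on a path with links $1,\dots,H$, numbered in the direction of travel. Suppose that the total variance is at most $V$ and that each $\mu_l\le\mu$. Let $\theta_1$ be real, and put $\theta_{l+1}=\theta_l+\mu_l$. Packet $i$ starts attempting link $l$ at the first integer time, not before $\theta_l$, at which it has finished link $l-1$ and packet $i-1$ has finished link $\min\{l+1,H\}$.

This schedule is half-duplex. With probability at least $1-e^{-s}$, every packet finishes every link $l$ by time $\theta_l+C_1(\sqrt{sV}+s\mu)$, where $C_1$ is an absolute constant.

*Proof.* While a packet attempts link $l$, all earlier packets have finished all links up to $l+1$. Hence there are no conflicts.

Trace a finishing time on link $l$ backward through the constraints that determined it. It equals $\lceil\theta_{l_0}\rceil$, for some $l_0$, plus the service times along a chain. The chain uses one interval of links for each of several consecutive packets. Each interval starts at the link where the previous one ended, or one link earlier. The finishing time is thus at most $\theta_l+1+2s\mu$ plus the sum of the centered service times on the chain.

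Put $g=\sqrt{V/s}+\mu$. Greedily cut the path into at most $s+1$ pieces of variance at most $2g^2$. For each packet and piece, let $Z$ be the largest absolute centered sum over a subinterval of that piece. These variables are independent, and Lemma 1(a) gives $\mathbb Ee^{Z/(32g)}\le4$.

The pairs (packet, piece) visited by a chain form a lattice path with steps $(0,1)$, $(1,0)$ and $(1,-1)$. Such a path has at most $3s$ pairs, and there are at most $s(s+1)3^{3s}$ such paths. Markov's inequality and a union bound show that, with probability at least $1-e^{-s}$, all of them have $\sum Z=O(sg)$. ∎

The *sensors of a trunk* are the sink and the senders of its links. The *entry sensor* of a flow is the first of these on its path.

**Theorem 2.** There are absolute constants $\varepsilon>0$ and $m_0$ with the following property. Let $a>0$ and $D\ge1$. Suppose that a trunk $U$ and weights $x_f$ satisfy, for all $n\in U$,
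$$m_n\ge m_0,\qquad \mu_nm_n\le\varepsilon a,\qquad E_n\le\varepsilon a^2m_n,\qquad\sum_{k\in U:\,h(k)=h(n)}\mu_km_k\le D\varepsilon a .$$
Suppose that the flows are divided into groups. Each group *nominates* at most one flow, independently of the other groups and of the channels in $U$. Flow $f$ is nominated with probability at most $x_f/D$, and its nomination is known when its packet reaches its entry sensor.

Then some half-duplex policy for $U$ has the following properties:

1. In every attempt, both endpoints have slack in $(a,2a)$.
2. Given that $f$ is nominated, the probability that its packet reaches its entry sensor with slack at least $2a$, and yet is not delivered, is at most $1/4$.

*Proof.* We choose a small constant $c_2$, then a small $\varepsilon$, and then a large $m_0$. For stage $j$, write
$$m=2^j,\qquad\gamma=m^{-1/4},\qquad V^*=c_2a^2\gamma/m.$$

Follow each stage path toward the sink and cut it into *segments*. Close a segment when its variance reaches $V^*$ or when the stage path ends. The last link of a segment is its *transfer link*. The other links form its *line*, whose variance is less than $V^*$. Different lines have no common sensor.

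A sensor has *age* $z$ when its slack is $a+ae^{-z}$. Each nominated packet draws an independent label, uniform in $[0,1]$. Its label increases by $3\gamma$ after each transfer link. Thus the label of $f$ on the segment with transfer link $k$ is its initial label plus a deterministic number $\alpha_f(k)$. We aim to have the packet reach each segment at an age no greater than its label. This holds initially if it enters with slack at least $2a$.

*The policy.* Consider a segment with transfer link $n$, and put $v=h(n)$. For each integer $i\ge1$ with $w:=e^{-i\gamma}\ge m^{-1/8}$, the segment runs a batch with parameters
$$s=\lceil10^4\gamma mw^2\rceil,\qquad\ell=a\gamma w/100.$$
Note that $s\ge10^4\sqrt m$ and $\ell/4\ge\varepsilon a/m\ge1$. A nominated packet is *booked* on batch $i$ if its label lies in $[(i-1)\gamma,i\gamma)$. Lost packets keep their bookings.

At each sender in the segment, the batch *reserves* the slots with slack in $[a+aw-\ell,\,a+aw]$. Reservations of different batches are disjoint. The batch moves $s$ places along the line by Lemma 3, taking $\theta_l$ to be the time at which the sender of link $l$ has slack $a+aw-\ell/2$. An empty place uses simulated service times, and it picks up a waiting booked packet when it passes one. The batch is abandoned if it would leave its reserved slots.

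The batch's packets may cross link $n$ during its *window*, which consists of the slots in which $v$ has age in $((i+1)\gamma,(i+2)\gamma]$. In each slot, consider the transfer links that hold a packet in its window and have no reserved endpoint. Activate a conflict-free set of them greedily, in decreasing order of stage. Drop packets that miss their batch or window.

The policy is half-duplex and has Property 1. A packet that crosses in its window arrives at an age no greater than its new label. It remains to bound the probability of a miss.

*Step 1: Labels remain spread out.* Let $d_f(k)$ be the sum of $\rho_lm_l$ over the trunk links that $f$ crosses before link $k$. Put $\eta=6/(c_2a^2)$. In each stage, all but at most two segments of a flow are fully traversed and have variance at least $V^*$. Each such segment has $\gamma\le\sum\rho_lm_l/(c_2a^2)$. As $m_0$ is large, the remaining segments add at most 1 to the label. Hence
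$$\alpha_f(k)\le1+\eta d_f(k)/2 .$$
By (1), $d_f(k)\le2\varepsilon a^2(j+1)$ if $k$ has stage $j$. Every batch needed there therefore has
$$i\gamma\le3+6\varepsilon(j+1)/c_2\le(\ln m)/8,$$
so the policy does run it.

We next claim that
$$G_k:=\sum_{f:\,k\in P(f)}x_fe^{\eta d_f(k)}\le2m_k. \tag{5}$$
We prove by induction from the leaves of $U$ that also $G_ke^{\eta\rho_km_k}\le m_k+4\eta E_k$. Take $\varepsilon\le c_2/24$, so that $4\eta E_k\le m_k$ and $\eta\rho_km_k\le1/4$. Summing the induction hypothesis over the children of $k$, and adding the flows that enter at $k$, gives
$$G_k\le m_k+4\eta(E_k-\rho_km_k^2)\le2m_k.$$
Multiplication by $e^{\eta\rho_km_k}\le1+2\eta\rho_km_k$ adds at most $4\eta\rho_km_k^2$. This completes the induction.

Now fix a batch $i$, with its values of $\gamma$ and $w$, and put $J=[(i-3)\gamma,(i+3)\gamma]$. The label of a flow $g$ at a transfer link $k$ lies in $J$ with probability at most $6\gamma$. It can do so only if $\alpha_g(k)+1\ge(i-3)\gamma$. By (5), summing over the flows that use $k$,
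$$\sum_gx_g\Pr(\text{label of }g\text{ at }k\text{ is in }J)\le6\gamma\sum_gx_ge^{2(\alpha_g(k)+1-(i-3)\gamma)}\le2000\gamma w^2m_k. \tag{6}$$

*Step 2: The line.* Condition on the nomination of $f$ and on its label, and consider one of its batches. By (6), the number of other bookings is a sum of independent indicators with mean at most $0.4s$. By Chebyshev's inequality, the batch is overbooked with probability at most $m^{-1/2}$.

Apply Lemma 3 with $V=V^*$ and $\mu=\varepsilon a/m$. Its delay bound is $O(\sqrt{c_2}+\varepsilon)\,a\gamma w\le\ell/4$. Thus the batch stays within its reserved slots, except with probability $e^{-s}\le m^{-1/2}$.

*Step 3: The transfer link.* The window contains at least $a\gamma w/2$ slots. Throughout it, sensors $n$, $v$ and $h(v)$, if the latter exists, have ages in $[i\gamma,(i+3)\gamma]$. This is because their slacks differ from that of $v$ by at most $\ell/4$.

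The batches at either endpoint of link $n$ have a parameter $\gamma'\le\gamma$. At most $5\gamma/\gamma'$ of their reservations meet the window, and each contains at most $0.022\,a\gamma'w$ slots. Hence at least $a\gamma w/4$ slots of the window are unreserved at both endpoints.

Let $\mathcal N$ consist of the transfer links of stage at least $j$ that share a sensor with link $n$, including $n$ itself. It contains children of $v$, possibly link $v$, and at most one child of $n$. While $f$ waits, every unreserved slot carries an attempt on $\mathcal N$. The packet making that attempt has its label in $J$ on the link attempted.

Let $X$ be the total number of attempts needed by all pairs of a nominated packet and a link of $\mathcal N$ on which its label is in $J$. By (6), and counting $f$ separately,
$$\mathbb EX\le\frac{2000\gamma w^2}{D}\sum_{k\in\mathcal N}\mu_km_k+\frac{3\varepsilon a}m\le\frac{a\gamma w}8 .$$
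Groups contribute independently to $X$. Each contributes at most three geometric variables, whose means are at most $\varepsilon a/m$. Therefore $\operatorname{Var}X\le6(\varepsilon a/m)\mathbb EX$, and
$$\Pr(X\ge a\gamma w/4)\le\frac{48\varepsilon}{m\gamma w}\le m^{-1/2}.$$

Each segment thus fails with probability at most $3m^{-1/2}$. By (1), a flow meets at most $2+2\varepsilon/(c_2\gamma)\le3m^{1/4}$ segments of stage $j$. Its total failure probability is at most $\sum_{2^j>m_0/2}9\cdot2^{-j/4}\le1/4$. ∎

## VI. A Scheduling Policy for Lightly Loaded Links

A lightly loaded subtree only needs to produce one packet. However, that packet may have no time to wait, and we cannot know in advance which source will have favorable channels.

Fix a link $n$, and suppose that each link may be used only in certain *allowed* slots. For a set $S$ of flows that use link $n$, let $y(S)$ be the probability that some packet of $S$ crosses it when each travels alone using allowed slots. Recall that each sensor has at most $\Delta$ children.

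**Lemma 4.** If $1\le|S|\le2^K$, some half-duplex policy for link $n$ and its subtree uses only allowed slots and has the following properties. Link $n$ is ever attempted with probability at most $1/(2\Delta K)$. It carries at most one packet, and it carries a packet of $S$ with probability at least $y(S)/(4\Delta K)$.

*Proof.* Keep only the paths of $S$. Let $s_u$ be the number of these flows that visit sensor $u$, and let $Y_u$ be the earliest time at which one of them, traveling alone, is at $u$. Put
$$\beta=\frac1{2\Delta K},\qquad\beta_u=\beta(1-\Delta\beta)^{\log s_u}\in[\beta/2,\beta].$$

Each sensor stops listening when it first holds a packet. It becomes *active* at a time $Y_u'$, possibly infinite, that is no earlier. It then attempts that packet in every allowed slot in which its parent listens to it. A listening sensor prefers a fixed child with the largest $s_k$, its *heavy* child, whenever that child is active. Otherwise, it listens to any active child. We choose the activation times inductively so that
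$$\Pr(Y_u'\le t)=\beta_u\Pr(Y_u\le t)\quad\text{for all finite }t. \tag{7}$$
Each $Y'_u$ will depend only on randomness within the subtree of $u$.

For a child $k$ of $u$, let $Z_k$ and $Z_k'$ be the first good allowed slots of link $k$ after $Y_k$ and $Y_k'$. Conditioning on the channel of link $k$ in (7) gives $\Pr(Z_k'\le t)=\beta_k\Pr(Z_k\le t)$.

Sensor $u$ holds a packet by time $t$ if its heavy child has $Z_k'\le t$. It also does so if another child has $Z_k'\le t$ and none of that child's siblings ever becomes active. These events are disjoint. A child other than the heavy one has $s_k\le s_u/2$, so $\beta_k(1-\Delta\beta)\ge\beta_u$. By independence of the subtrees, the events have total probability at least $\beta_u\sum_k\Pr(Z_k\le t)$.

If $u$ has generated a packet by time $t$, it holds one with probability 1. In either case, $u$ obtains a packet by time $t$ with probability at least $\beta_u\Pr(Y_u\le t)$. Quantile coupling now provides a randomized delay, chosen when the packet is obtained, that gives (7). The lemma follows by applying (7) at $n$ and conditioning on the channel of link $n$. ∎

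**Lemma 5.** Let $G$ be a set of flows that use link $n$, with $q_f\ge\delta$ and $q(G)\le K^8$. Suppose that $y(S)\ge q(S)/(8K^8)$ for all $S\subseteq G$. Then a mixture of the policies in Lemma 4 carries each $f\in G$ across link $n$ with probability at least $q_f/(\Delta K^{11})$.

*Proof.* We have $|G|\le K^8/\delta\le2^K$. Give the flows any nonnegative values, and number them so that $w_1\ge w_2\ge\cdots$. Let $S_i=\{1,\dots,i\}$. Let $w^*$ be the largest expected value carried by one of the policies in Lemma 4. Then $w^*\ge w_iq(S_i)/(32\Delta K^9)$ for every $i$, and so
$$\sum_iw_iq_i\le32\Delta K^9w^*\sum_i\frac{q_i}{q(S_i)}\le32\Delta K^9w^*\Big(1+\ln\frac{K^8}\delta\Big)\le\Delta K^{11}w^*.$$
The separating hyperplane theorem gives the mixture. ∎

## VII. The Cost of Half-Duplex Radios

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for every system with at most $\Delta$ children per sensor. If $q$ is feasible with full-duplex radios, then the requirements
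$$q_f'=\frac{c\,q_f}{\Delta\log^{14}(2/q_f)}$$
are feasible with half-duplex radios, for the same deadline and generation times.

*Proof.* We first fix $\delta$ and serve only flows with $q_f\ge\delta$.

*Step 1: One large scale.* Consider the flows of one scale $b\ge K$, weighted by $q_f$. Let $U$ be the trunk of links with $m_n\ge K^8$. By Theorem 1, its sensors have $\sqrt{V_v}\le3b/K$. A *branch* consists of a link outside $U$ whose receiver is a trunk sensor, together with its subtree.

Call a slot allowed for a link outside $U$ if

- both endpoints have slack at most $2^Kb$, and
- each endpoint $u$ with $\sqrt{V_u}\le3b/K$ has slack at least $b/4$.

For a packet traveling alone without restrictions, we claim that
$$\Pr(A_f\le T-b/2,\text{ and some crossing is not allowed})\le5e^{-K/72}. \tag{8}$$
If the first requirement fails, the packet reaches a sensor $u$ with slack above $2^Kb$. By Lemma 1(d), this exceeds $Kb+2\sqrt{V_u}$, so Lemma 1(b) applies. If the second requirement fails, the packet reaches a sensor $u$ with $\sqrt{V_u}\le3b/K$ and slack at most $b/4+4b/K\le b/3$. Then Lemma 1(c) applies with $B=3b/K$, $y=b/2$ and $x=K/18$. This proves (8).

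As $\pi_f(b/2)>\delta/2$, Lemma 1(c) also shows that a packet generated at a trunk sensor starts with slack at least $b/4$.

For any set $S$ of flows in one branch, Lemma 2 and (8) give
$$y(S)\ge\frac{q(S)}{4K^8}-5|S|e^{-K/72}\ge\frac{q(S)}{8K^8}.$$
Run the policy of Lemma 5 independently in each branch. Nominate the packet that crosses the branch's last link, with random thinning so that $f$ is nominated with probability exactly $q_f/(\Delta K^{11})$. A flow generated at a trunk sensor forms its own group and is nominated with the same probability.

If several branches request the same receiver in a slot, serve one and simulate the outcomes of the others. A packet with a simulated success may be nominated, but it is lost. Nominations then remain independent. Given that $f$ is nominated, another branch ever requests its entry sensor with probability at most $1/(2K)\le1/4$. Otherwise, $f$ arrives there with slack at least $b/4$.

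Now apply Theorem 2 with $x_f=q_f/K^7$, $a=b/16$ and $D=\Delta$. By Theorem 1, these rescaled weights satisfy
$$m_n\ge K,\qquad\mu_nm_n\le6b/K^5,\qquad E_n\le b^2m_n/K$$
on $U$, so the hypotheses hold. Each $f$ is delivered with probability at least $q_f/(2\Delta K^{11})$.

*Step 2: Many large scales at once.* In every attempt of Step 1, each endpoint $u$ satisfies
$$3b/K<\max\{\text{slack of }u,\ \sqrt{V_u}\}\le2^Kb. \tag{9}$$
The middle quantity depends only on the sensor and the slot. Policies for scales that differ by a factor of at least $2^{2K}$ therefore never conflict. All large scales with the same value of $\log b$ modulo $2K$ can run together.

*Step 3: Small scales.* Consider all flows with $b_f<K$. Theorem 1 with $b=K$ bounds their load on each link into the sink by $6K^3$. Treat each such link and its subtree as a branch, and allow all slots up to $T$. Lemma 2 verifies the hypothesis of Lemma 5. Resolving conflicts at the sink as in Step 1 again delivers each $f$ with probability at least $q_f/(2\Delta K^{11})$.

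Choose uniformly among the $2K$ policies of Step 2 and the policy of Step 3. Each flow with $q_f\ge\delta$ is then delivered with probability at least $q_f/(\Delta K^{13})$.

Finally, choose $\delta=2^{1-2^i}$ with probability $2^{-i-1}$, for $i=0,1,\dots$. For a given flow, the least $i$ with $\delta\le q_f$ has $2^i<2\log(2/q_f)$ and $K=O(2^i)$. This choice alone gives the stated bound. ∎

The factor $\Delta$ cannot be avoided. Let the sink have $\Delta$ children with reliable links and one flow each, and let $T=\tau_f=1$. Full-duplex radios deliver all $\Delta$ packets, whereas half-duplex radios deliver only one.

## VIII. An Admission Test for Half-Duplex Systems

For each scale $b$, let $m_n^b$ and $E_n^b$ be computed from the flows with $b_f=b$, using weights $q_f$ and taking all links as the trunk. Define
$$\kappa(q)=\max_b\max\left\{\max_v\frac1b\sum_{h(n)=v}\mu_nm_n^b,\ \ \max_{n:\,m_n^b>0}\frac{E_n^b}{b^2m_n^b}\right\}.$$
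The scales can be computed by convolution. After that, $\kappa(q)$ takes one pass over the tree per scale.

**Theorem 4.** For each $\delta\in(0,1]$, there are constants $c_\delta,C_\delta>0$ such that the following holds on every tree. Suppose that $\delta\le q_f\le\pi_f$ for all flows.

1. If $q$ is feasible with each sensor hearing at most one child per slot, then $\kappa(q)\le C_\delta$. In particular, this holds if $q$ is feasible with half-duplex radios.
2. The vector $c_\delta q/(1+\kappa(q))$ is feasible with half-duplex radios. It is achieved by a randomized policy that uses polynomially many arithmetic operations in $|N|$, $|F|$ and $T$ per interval.

*Proof.* For Claim 1, apply Theorem 1 to the flows of scale $b$, with $2b/\delta^2$ in place of $b$. By Lemma 1(d), all sensors on their paths are near.

For Claim 2, put $x_f=q_f/(K(1+\kappa(q)))$. Consider a scale $b\ge K$, and compute loads from these weights. Then
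$$\sum_{h(n)=v}\mu_nm_n\le b/K,\qquad E_n\le b^2m_n/K.$$
Let $U$ be the trunk of links with $m_n\ge K$. By (2), its sensors have $\sqrt{V_v}\le3b/K$. Define branches and allowed slots as in the proof of Theorem 3.

Each branch has load below $K$, so it can select at most one flow, choosing $f$ with probability $x_f/K$. The selected packet travels alone in allowed slots to the sender of the branch's last link. Nominate it if the number of attempts it needs on that link is at most the number of allowed slots that remain. By (8), a selected packet is nominated with probability at least $\delta/4$. A flow generated at a trunk sensor is nominated with probability $x_f/K$, and it starts with slack at least $b/4$ as before.

Whenever a trunk sensor has slack in $[b/8,2^Kb]$, it listens to one waiting branch packet, if there is one. A nominated packet arrives with slack at least $b/8$, unless the other selected packets entering that sensor need more than $b/8$ attempts in total. Their expected total is at most $b/K^2$. This exception therefore has probability at most $1/4$.

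Apply Theorem 2 with $a=b/16$ and $D=1$. Each flow of this scale is delivered with probability at least $\delta x_f/(8K)$. Condition (9) still holds, since a sender with $\sqrt{V_n}\le3b/K$ has $\mu_n\le4b/K$. Large scales can thus be combined as before.

The load term of $\kappa$ at the sink shows that the flows with $b_f<K$ have $\sum x_f\le1$. Select at most one of them, choosing $f$ with probability $x_f$, and let it travel alone. Mixing the resulting $2K+1$ policies proves Claim 2. All steps are explicit, and there are polynomially many segments, batches and places. ∎

Together, the two claims give the following consequence. Suppose that all $q_f\ge\delta$ and that $q$ is feasible for radios that can transmit while receiving but hear only one child at a time. Then $c_\delta q/(1+C_\delta)$ is feasible with half-duplex radios, whatever the degrees in the tree.

The variance term in $\kappa$ is essential. Consider a path of $H$ links with $p_n=1/2$ and $T=2H$. Let all flows start at its far end, with $\tau_f=1$ and $q_f=1/4$. By the central limit theorem, their scale is $\Theta(\sqrt H)$. The load term stays bounded for order $\sqrt H$ flows. The variance term is $\Theta(|F|)$, so only a bounded number of flows is feasible.

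## IX. A Counterexample for Closest Sensor First

On a path, Closest Sensor First examines links outward from the sink. It activates each link that holds a packet, unless the next link toward the sink is already active. Theorem 3 of [1] states that this policy fulfills every strictly feasible requirement when all packets start at one sensor in slot 1. Here *strictly feasible* means that the requirements are positive and remain feasible after multiplication by some factor greater than one.

**Theorem 5.** Closest Sensor First fails to fulfill a strictly feasible requirement for three flows on a four-hop path, all starting at its far end in slot 1.

*Proof.* Number the links from the source. Let $(p_1,p_2,p_3,p_4)=(1,\frac12,1,\frac23)$ and $T=9$. With probability $\frac12\cdot\frac13\cdot\frac12=\frac1{12}$, link 2 succeeds in slot 2, link 4 fails in slot 4, and link 2 succeeds in slot 4. The three packets then wait at links 4, 3 and 1.

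In slot 5, Closest Sensor First activates links 4 and 1. Consider the policy that instead activates links 3 and 1 in this one situation, and otherwise follows Closest Sensor First. Conditional on this situation, the delivery probabilities are:

| Packets delivered | Closest Sensor First | Modified policy |
|---|---|---|
| At least one | $1-3^{-5}$ | $1-3^{-4}$ |
| At least two | $8/9$ | $8/9$ |
| All three | $(2/3)^3\cdot\frac12$ | $(2/3)^3\cdot\frac34$ |

For the second row, both policies need two successes in four attempts on link 4. For the third row, all five remaining slots must carry successes on links 3 and 4. The last packet can then attempt link 2 only in slot 7 under Closest Sensor First. Under the modified policy, it can attempt in slots 6 and 7.

The modification increases the expected number of deliveries by
$$\frac1{12}\Big(\frac2{27}-\frac2{243}\Big)=\frac4{729}.$$
Let $\sigma$ be the expected number delivered by Closest Sensor First. It does not depend on the priorities among flows, since all three have the same source. By permuting the flows at random, the modified policy gives each a timely-throughput of $(\sigma+4/729)/3$. The requirements $q_f=(\sigma+2/729)/3$ are therefore strictly feasible, but their sum exceeds $\sigma$. ∎

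## X. Concluding Remarks

We have compared full-duplex and half-duplex radios on unreliable routing trees with the same common deadline. The loss for each flow is at most proportional to the maximum number of children times a polylogarithmic function of that flow's own requirement. For requirements bounded away from zero, we have shown that receiver loads and a variance condition determine half-duplex feasibility up to constant factors.

We do not know whether the logarithmic factor in Theorem 3 is necessary. We have also not determined the best constant on a path, or whether a distributed policy can achieve similar guarantees.
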